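# Asymptotically Optimal Inference and Sampling Design for the Scope of External Validity with Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under treatment-based sampling, an average treatment effect depends on population shares that are usually unknown. An anti-confidence set certifies, with familywise error control, populations whose effect is within a given tolerance of a benchmark effect. This paper determines how large such a set can be with $k$ covariate cells and $n$ observations, when $k,n\to\infty$ and $n/k$ has a finite limit. We assume that cells have comparable benchmark shares, that shares vary within a bounded factor, and that effects are bounded and uniformly consistently estimable within a cell. Size is measured by a product measure, and is evaluated for independent cells from an unknown law with a nonzero benchmark effect. We obtain the exact exponential rate of the largest size over all sequential designs and all procedures. It is the value of an entropy and optimal transport problem for one cell. Below a critical tolerance, only an exponentially small fraction of populations can be certified. Above it, the fraction can tend to one. A procedure that is valid in finite samples and does not know the law of the cells attains the bound.

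**Key words.** Treatment-Based Sampling; External Validity; Anti-Confidence Sets; Simultaneous Inference; Optimal Transport; Empirical Bayes; Optimal Sampling Designs

## 1. Introduction

A sample stratified on treatment status and covariates identifies a treatment effect in each stratum. It does not reveal how the strata are weighted in the population that a policy will reach. Song and Yu (2022) therefore proposed reporting the *scope of external validity*, the set of population shares at which the effect stays within a fraction $\eta$ of its benchmark value. They estimate it from the inside by an *anti-confidence set*, built with the step-down method of Romano and Shaikh (2010). Their simulations judge this set by the fraction of the scope that it recovers.

Their analysis leaves two questions open. How much of the scope can any procedure recover? And how should the sample be drawn for this purpose? Their optimal design minimizes the variance at a single, known share vector, and their theory holds the number of strata fixed. With many sites or finely crossed covariates, individual stratum effects cannot all be estimated well, and the two questions matter at first order.

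This paper answers both questions when there are many strata. There are $k$ covariate cells of comparable benchmark size, and $n$ observations, with $n\to\infty$ and $n/k\to c\in[0,\infty)$. A candidate population multiplies each benchmark share by a bounded factor. We measure a set of populations by its probability under independent multipliers. Within a cell the model is nonparametric: effects need only be bounded and uniformly consistently estimable. Validity is required for every fixed configuration of cells. Performance is evaluated when cells are drawn independently from an unknown law $G$ with a nonzero benchmark effect.

Our first result is an efficiency bound. Under any design, however adaptive, a correct anti-confidence set has size at most $\exp\{-k(I^*-o_P(1))\}$, where $I^*$ is the value of an optimization problem for one cell. The bound applies even to a researcher who knows $G$. The exponent is positive whenever $\eta$ is below a critical tolerance $\eta^*(c)$. With multipliers of mean one, almost every population belongs to the true scope. Below the threshold, almost none can be certified.

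Our second result is an efficient procedure. It groups cells with similar data, samples a few cells from each group intensively, and takes the least favorable matching of multipliers to effects within each group. It is valid in finite samples. Under any sampling rule applied independently across cells, it attains the bound for that rule, simultaneously for all admissible $G$, tolerances and measures of size.

Our third result is an optimal design. A small pilot selects a stopping rule, which is then applied separately in each cell. This attains $I^*$ without knowledge of $G$, and certifies a fraction tending to one whenever $\eta>\eta^*(c)$. In an example with binary outcomes and two effect levels, the optimal rule is a sequential probability ratio test. There, order $\log(1/\eta)$ observations per cell suffice, whereas a band of constant width around the reweighted cell means needs order $\eta^{-2}$.

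This paper relates to work on simultaneous inference, empirical Bayes methods and sampling design. Simultaneous inference on linear combinations of means goes back to Scheffé (1953). Stein (1962), Li (1989), Beran and Dümbgen (1998) and Efron (2006) studied how far the radius or volume of a confidence region for many means can be reduced. Andrews and Chen (2025) showed that high-probability guarantees on decisions can always be derived from confidence sets, and identified optimal ones for a scalar parameter. Our performance criterion follows Robbins (1956). Armstrong, Kolesár and Plagborg-Møller (2022) obtain empirical Bayes intervals with average, rather than simultaneous, coverage. Jaffe, Ignatiadis and Sen (2025) use optimal transport for empirical Bayes point estimation. Hahn, Hirano and Karlan (2011) and Dang, Pham and Nguyen (2026) use pilots to optimize variance criteria. To our knowledge, the exact limit of simultaneous certification over reweightings has not been determined before, either for a given design or over designs.

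Several of our tools are borrowed. Intensive sampling of randomly chosen groups is used by Wang et al. (2022) to estimate summaries of a distribution of means. Monteiro Paes et al. (2023) test homogeneity with a sample size that does not depend on the number of groups. Our bound uses the coupling argument of Marton (1986). Yu (2022) developed that argument into exact entropy and transport formulas for concentration between two fixed product measures, and our exponent has a related form. Here one of the measures is a posterior that the design controls, and the bound must be attained by a frequentist procedure. Pricing observations to decouple the cells is in the spirit of Whittle (1988).

Section 2 describes the model and the procedure. Section 3 gives the efficiency bound, its attainment and the optimal design. Section 4 concludes. All proofs are in the Supplemental Note.

## 2. Certifying External Validity under Treatment-Based Sampling

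### 2.1. Treatment-Based Sampling with Many Strata

Let $D\in\{0,1\}$ be the treatment and $Y=DY_1+(1-D)Y_0$ the outcome. The covariates are $(V,W)$, where $V\in\mathbf R^{d_V}$ and $W\in\{1,\dots,k\}$. We call $w$ a ***cell*** and $(d,w)$ a ***stratum***. A draw from a stratum is a fresh observation of $(Y,V)$ from its conditional law given $(D,W)=(d,w)$.

Let $\theta_w$ be the pair of conditional laws in cell $w$. It belongs to a known Borel set $\Theta$ of such pairs. Under unconfoundedness given $(V,W)$ and overlap, the stratum effect
$$\tau_d(\theta_w)=\mathbf E[Y_1-Y_0\mid D=d,W=w]$$
is a function of $\theta_w$. We use only the following properties.

**Assumption 2.1.** The map $(\tau_0,\tau_1):\Theta\to[-1,1]^2$ is Borel. For each $m$, there is an estimator $(\hat\tau_0,\hat\tau_1)\in[-1,1]^2$, based on $m$ draws from each stratum of a cell, such that
$$\sup_{\theta\in\Theta}\mathbf E_\theta\sum_d|\hat\tau_d-\tau_d(\theta)|\le e_m,$$
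where $e_m$ is known and $e_m\to0$.

Suppose that $Y\in[0,1]$. If there is no $V$, the difference in means gives $e_m=\sqrt{2/m}$. If $V\in[0,1]^{d_V}$, partitioning regression estimators satisfy the assumption, given known bounds on the Lipschitz constants of the outcome regressions and on the density ratios of $V$ between the two strata (Györfi et al., 2002, Chapter 4). No particular rate is needed.

A ***design*** chooses each successive stratum, or stops, as a measurable function of all earlier observations and independent randomization. It may also use the benchmark weights introduced next.

### 2.2. The Scope of External Validity

The benchmark shares are proportional to known weights $b_w=(b_{0,w},b_{1,w})$ in
$$\mathsf B=\{b\in[0,1]^2:b_0+b_1\ge b_*\},$$
where $b_*>0$ is fixed. A population is described by multipliers $r=(r_1,\dots,r_k)$, where $r_w\in\mathsf R=[\Gamma^{-1},\Gamma]^2$ and $\Gamma>1$ is fixed. Its shares are proportional to $r_{d,w}b_{d,w}$. Its average treatment effect is
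$$\tau(r)=\frac{\sum_w r_w\cdot v_w}{\sum_w r_w\cdot b_w},\qquad v_w=\big(b_{0,w}\tau_0(\theta_w),\,b_{1,w}\tau_1(\theta_w)\big).$$
The benchmark is $r=\mathbf 1$. Setting every $b_{0,w}=0$ gives the effect on the treated, so both parameters are covered.

For $\eta>0$, the ***scope of external $\eta$-validity*** is
$$A(\eta)=\{r\in\mathsf R^k:|\tau(r)-\tau(\mathbf 1)|\le\eta|\tau(\mathbf 1)|\}.$$
An ***anti-confidence set*** at level $1-\alpha$ is a data-dependent set $\mathcal A$ such that $P\{\mathcal A\subset A(\eta)\}\ge1-\alpha$ for every configuration of cells. Since $A(\eta)$ is closed, we take $\mathcal A$ to be a random closed set.

Fix a probability measure $\rho$ on $\mathsf R$. The ***size*** of $\mathcal A$ is its product measure $\rho^k(\mathcal A)$. If $\rho$ is uniform on a box, this is the fraction of the volume of the corresponding box of multipliers that is certified.

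### 2.3. Inference on the Scope

For a law $K$ of a multiplier $x\in\mathsf R$ and a law $F$ of $v\in[-1,1]^2$, define
$$T_\pm(K,F)=\max\{\mathbf E[\pm\,x\cdot v]:\ x\sim K,\ v\sim F\},$$
where the maximum is over all couplings. For empirical laws this is a linear program. For the effect on the treated, it amounts to sorting multipliers and effects and matching them in the same or the opposite order.

Given any first-stage sample and an integer $m\ge1$, proceed as follows.

(Step 1): Partition the cells into nonempty classes, using the first-stage sample in any way. Let $k_l$ be the number of cells in class $l$.

(Step 2): From each class, select $m$ cells uniformly with replacement. For each selection, take $m$ fresh draws from each of its two strata and form $\hat v=(b_0\hat\tau_0,b_1\hat\tau_1)$. Let $\hat F_l$ be the empirical law of these $m$ estimates. We call this step the ***audit***.

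(Step 3): Put $\delta_m=e_m+8m^{-1/4}$, $\alpha_m=\min\{\alpha,\sqrt{\delta_m}\}$ and $\varepsilon_m=\delta_m/\alpha_m$. For a population $r$, let $R_l$ be the empirical law of its multipliers in class $l$, and compute
$$U(r)=\frac{\sum_lk_lT_+(R_l,\hat F_l)+k\Gamma\varepsilon_m}{\sum_wr_w\cdot b_w},\qquad L(r)=-\frac{\sum_lk_lT_-(R_l,\hat F_l)+k\Gamma\varepsilon_m}{\sum_wr_w\cdot b_w}.$$

(Step 4): Report
$$\hat{\mathcal A}(\eta)=\big\{r:\ \max\{U(r)-t,\ t-L(r)\}\le\eta|t|\ \text{ for all }t\in[L(\mathbf 1),U(\mathbf 1)]\big\}.$$

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. For every $k$, $m$ and fixed configuration of cells, with probability at least $1-\alpha_m\ge1-\alpha$,*
$$L(r)\le\tau(r)\le U(r)\quad\text{for all }r\in\mathsf R^k.$$
*On this event, $\hat{\mathcal A}(\eta)\subset A(\eta)$ for all $\eta>0$.*

The audit takes $2m^2$ draws per class, whatever the number of cells. It learns the distribution of effects in each class without learning which cell has which effect.

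## 3. Asymptotic Theory

### 3.1. Efficiency Bound

**Assumption 3.1.** (i) The pairs $(b_w,\theta_w)$ are i.i.d. from a law $G$ on $\mathsf B\times\Theta$ that does not change with $k$, and
$$\tau^\circ=\frac{\mathbf E[v_0+v_1]}{\mathbf E[b_0+b_1]}\ne0,$$
where $b=(b_0,b_1)$ and $v=(v_0,v_1)$ refer to a generic cell.

(ii) The support of $\rho$ contains $(1,1)$.

If $\rho$ has mean $(1,1)$, the law of large numbers gives $\rho^k(A(\eta))\to_P1$ for every $\eta>0$. Size is then asymptotically the fraction of the scope that is recovered.

The bound is expressed in terms of one cell. A ***cell rule*** $\pi$ observes $b$ and a uniform random seed $\xi$. It then repeatedly draws from one of the two strata, or stops, as a Borel function of what it has seen. Its number of draws $N$ must be finite almost surely. The ***record*** $H$ consists of $b$, $\xi$, the draws with their stratum labels, and a second independent uniform seed $\zeta$ that the rule does not use. For example, the multinomial scheme of Song and Yu (2022), with design shares proportional to a function of $(d,b_w)$ and a Poisson total sample size, applies a cell rule independently in every cell.

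Let $F_H$ be the conditional law of $(b,v)$ given $H$ under $G$. Put $t_\pm=\tau^\circ\pm\eta|\tau^\circ|$. For a law $K$ on $\mathsf R$ and a law $F$ of $(b,v)$, define
$$S_\pm(K,F)=T_\pm(K,F)\mp t_\pm\,\bar r(K)\cdot\bar b(F).$$
Here $\bar r(K)$ and $\bar b(F)$ are the means of the multiplier and of $b$, and $T_\pm$ uses the $v$-marginal of $F$. Write $\mathrm{KL}(K)$ for the Kullback–Leibler divergence $\int\log(dK/d\rho)\,dK$. Define
$$I(\pi,\eta)=\inf\big\{\mathbf E\,\mathrm{KL}(K_H):\ \mathbf ES_+(K_H,F_H)\le0,\ \ \mathbf ES_-(K_H,F_H)\le0\big\},\tag{3.1}$$
where the infimum is over probability kernels $H\mapsto K_H$.

The kernel describes a family of populations, whose multipliers have law $K_H$ in cells with record $H$. The objective measures how rare these populations are under $\rho$. The constraints require them to stay within the tolerance even if their multipliers are aligned as unfavorably as possible with what remains unknown about the effects.

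The smallest tolerance at which $K_H\equiv\rho$ is feasible is
$$\eta(\pi)=\frac1{|\tau^\circ|}\max_\pm\left\{\frac{\mathbf ET_\pm(\rho,F_H)}{\bar r(\rho)\cdot\mathbf Eb}\mp\tau^\circ\right\}.\tag{3.2}$$
Optimizing over cell rules gives
$$I^*(c,\eta)=\inf_{\pi:\,\mathbf EN\le c}I(\pi,\eta),\qquad\eta^*(c)=\inf_{\pi:\,\mathbf EN\le c}\eta(\pi).\tag{3.3}$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold and $\eta>0$. Let $\mathcal A$ be any random closed set computed from the data, possibly with knowledge of $G$.*

*(i) Under any designs that make at most $n$ draws, where $n/k\to c\in[0,\infty)$, and for every $\iota<I^*(c,\eta)$,*
$$P\{\mathcal A\subset A(\eta)\ \text{ and }\ \rho^k(\mathcal A)\ge e^{-k\iota}\}\to0\quad\text{as }k\to\infty.\tag{3.4}$$

*(ii) If the design applies a fixed rule $\pi$ independently in every cell and then makes further draws in $o(k)$ cells, then (3.4) holds for every $\iota<I(\pi,\eta)$.*

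*(iii) Both exponents are finite. Moreover, $I^*(c,\eta)>0$ if $\eta<\eta^*(c)$, and $I(\pi,\eta)>0$ if $\eta<\eta(\pi)$.*

In particular, an anti-confidence set at level $1-\alpha$ has size at least $e^{-k\iota}$ with probability at most $\alpha+o(1)$. The reason is that a large set of populations contains, for nearly every realization of the unknown effects, a member closely aligned with them. One such member is enough to make the certificate false.

### 3.2. Efficiency of the Anti-Confidence Set

Let $\mathcal P_j$ be the following finite partition of the records. Those with $N>j$ form one class. The others are classified by $N$, by the stratum labels, and by the dyadic interval of length $2^{-j}$ containing each real coordinate, with values outside $[-j,j)$ pooled. These partitions are nested and generate the Borel sets.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Apply a fixed rule $\pi$ independently in every cell, and classify the cells by $\mathcal P_j$ in Step 1. Let $j,m\to\infty$ with $m^2|\mathcal P_j|=o(k)$. Then, for all $G$ and $\rho$ satisfying Assumption 3.1 and all $\eta>0$,*
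$$-\frac1k\log\rho^k(\hat{\mathcal A}(\eta))\to_PI(\pi,\eta).$$
*If $\eta>\eta(\pi)$, then $\rho^k(\hat{\mathcal A}(\eta))\to_P1$.*

The band $[L,U]$ does not depend on $G$, $\rho$ or $\eta$. Researchers who disagree about which populations matter can therefore use the same band. It is also asymptotically tightest in the following sense.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, let $U'(r)$ be any other upper limit computed from the same data and continuous in $r$. For every $\gamma>0$,*
$$P\big\{\tau(r)\le U'(r)\text{ for all }r,\ \text{ and }\ \rho^k\{r:U'(r)<U(r)-\gamma\}>\gamma\big\}\to0.$$
*The corresponding statement holds for lower limits.*

### 3.3. Optimal Treatment-Based Sampling

The best rule in (3.3) depends on $G$. It can be learned at negligible cost.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 3.1(ii) hold. Fix $\eta>0$, and let $k,n\to\infty$ with $n/k\to c\in[0,\infty)$. There are designs with at most $n$ draws, and anti-confidence sets $\hat{\mathcal A}$ with finite-sample level $1-\alpha$, neither depending on $G$, such that for every $G$ satisfying Assumption 3.1(i),*
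$$-\frac1k\log\rho^k(\hat{\mathcal A})\to_PI^*(c,\eta).$$
*If $\eta>\eta^*(c)$, then $\rho^k(\hat{\mathcal A})\to_P1$.*

The design has three stages. A pilot tries a slowly growing list of rules on a few cells. The selected rule is applied in all remaining cells. Steps 1–4 follow.

By Theorems 3.1 and 3.3, $\eta^*(c)$ is a sharp threshold. Neither knowledge of $G$ nor more elaborate coordination across cells improves the exponent or the threshold. The case $c=0$ is included: a sample that grows arbitrarily slowly relative to $k$ certifies almost all populations at any tolerance above $\eta^*(0)$.

The threshold can be computed in a simple model. Consider the effect on the treated, with $b=(0,1)$, no $V$, and control outcomes equal to zero. Treated outcomes are binary. Their success probability in a cell is $(1+\Delta)/2$ or $(1-\Delta)/2$, each with probability one half, where $0<\Delta<1$. Let $\rho$ be uniform on $[1-\omega,1+\omega]^2\subset\mathsf R$, where $0<\omega<1$. Put $\lambda=\operatorname{artanh}\Delta$.

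**Corollary 3.2.** *In this model, the following statements hold.*

*(i) For each integer $z\ge0$ and $c_z=z\tanh(z\lambda)/\Delta$,*
$$\eta^*(c_z)=\frac{\omega\Delta}{2\cosh^2(z\lambda)}.$$
*The infimum in (3.3) is attained by sampling treated units until successes and failures differ by $z$. As $c\to\infty$, $\log\eta^*(c)\sim-2\Delta\lambda c$.*

*(ii) If $\pi_c$ draws a Poisson number of treated units with mean $c$, then $\log\eta(\pi_c)\sim-(1-\sqrt{1-\Delta^2})\,c$.*

*(iii) With $m$ treated draws per cell, let $\bar\tau(r)$ be the reweighted average of the cell means. For a constant $C>0$ depending only on $(\omega,\Delta)$, and each fixed $m$,*
$$\sup_r|\bar\tau(r)-\tau(r)|\ge Cm^{-1/2}-o_P(1).$$

**Table 1.** Critical tolerance when $\omega=\Delta=1/2$

| Stopping boundary $z$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Draws per cell $c_z$ | 0 | 1 | 3.20 | 5.57 | 7.80 |
| $\eta^*(c_z)$ | 12.5% | 9.4% | 4.5% | 1.7% | 0.6% |

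The corollary separates the gain from inference and the gain from design. By (iii), a band of constant width around $\bar\tau$ needs order $\eta^{-2}$ draws per cell to be narrower than the tolerance. By (ii), efficient inference lowers this to order $\log(1/\eta)$ even with fixed design shares. Sequential sampling then reduces the requirement by a further factor, which tends to about $4.1$ as $\eta\to0$ when $\Delta=1/2$.

## 4. Conclusion

With many strata, the populations to which a result applies can far outnumber those for which this can be certified. Under Assumptions 2.1 and 3.1, this paper determines the certifiable size on the exponential scale, locates the threshold between almost none and almost all, and attains both with a valid procedure and a three-stage design. The optimality statements are first-order and pointwise in $G$. The audit constants are conservative, and we make no claim about power at a given finite number of cells.

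---

# Supplemental Note

Section S1 proves Theorem 2.1, and Section S2 proves Theorem 3.1. Section S3 proves Theorems 3.2 and 3.3 and Corollary 3.1. Section S4 treats the binary model.

## S1. Proof of Familywise Error Rate Control

Let $d_W$ be the Wasserstein-1 distance for the $\ell^1$ norm. We use three facts throughout.

**(P1)** By gluing couplings,
$$|T_\pm(K,F)-T_\pm(K',F')|\le d_W(K,K')+\Gamma d_W(F,F').$$
Hence $S_\pm$ is bounded and Lipschitz. Pinsker's inequality gives
$$|S_\pm(K,F)-S_\pm(\rho,F)|\le C\sqrt{\mathrm{KL}(K)},\tag{S.1}$$
where $C$ does not depend on $K$ or $F$.

**(P2)** $T_\pm$ is jointly concave, because a mixture of couplings couples the mixtures. Merging classes therefore cannot decrease $\sum_lk_lT_\pm(R_l,F_l)$, where $F_l$ is the empirical law of the true $v_w$ in class $l$.

**(P3)** Let $F^{(m)}$ be the empirical law of $m$ independent draws from a law $F$ on $[-1,1]^2$. Divide this square into $s^2$ equal squares. The expected total variation distance between the two induced laws on the squares is at most $s/(2\sqrt m)$. Taking $s=\lceil m^{1/4}\rceil$ gives
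$$\mathbf Ed_W(F^{(m)},F)\le4/s+2s/\sqrt m\le8m^{-1/4}.$$
On any compact metric space, the same argument shows that empirical laws converge uniformly over the true law. A weakly continuous function of the law is uniformly continuous, so its plug-in estimator is uniformly consistent.

**Proof of Theorem 2.1:** Condition on the first stage, and let
$$Z=\sum_l\frac{k_l}k\,d_W(\hat F_l,F_l).$$
Assumption 2.1 and (P3) give $\mathbf EZ\le\delta_m$. By Markov's inequality, $Z\le\varepsilon_m$ with probability at least $1-\alpha_m$.

For every $r$, the pairs $(r_w,v_w)$ in class $l$ form a coupling of $R_l$ and $F_l$. By (P1),
$$\pm\sum_wr_w\cdot v_w\le\sum_lk_lT_\pm(R_l,F_l)\le\sum_lk_lT_\pm(R_l,\hat F_l)+k\Gamma Z.$$
This proves coverage. Taking $t=\tau(\mathbf 1)$ in Step 4 gives the inclusion. ∎

## S2. Efficiency Bounds and Proofs

We first record two ways to randomize. Splitting and rescaling the range of $\zeta$ mixes two kernels for the same rule. Doing the same with $\xi$ mixes two pairs $(\pi,K)$. In both cases, the quantities $\mathbf E\,\mathrm{KL}(K_H)$, $\mathbf ES_\pm(K_H,F_H)$ and $\mathbf EN$ mix linearly.

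Note also that increasing $\eta$ by $\epsilon$ decreases each of $S_\pm$ by
$$\epsilon|\tau^\circ|\,\bar r\cdot\bar b,\qquad\text{where }b_*/\Gamma\le\bar r\cdot\bar b\le2\Gamma.\tag{S.2}$$

**Lemma S1.** *The functions $I(\pi,\cdot)$ and $I^*(c,\cdot)$ are finite, nonincreasing and continuous on $(0,\infty)$. Theorem 3.1(iii) holds.*

**Proof:** Monotonicity follows from (S.2). Restrict $\eta$ to a compact subinterval of $(0,\infty)$. For the point mass at $(1,1)$, we have $\mathbf ES_\pm=-\eta|\tau^\circ|\mathbf E[b_0+b_1]$. Let $K^0$ be $\rho$ conditioned on a small ball around $(1,1)$. Then $\mathrm{KL}(K^0)<\infty$. By (P1), there is $\gamma_0>0$ such that $\mathbf ES_\pm(K^0,F_H)\le-\gamma_0$ for all $\pi$ and all $\eta$ in the interval. This proves finiteness.

Let $\eta<\eta'$ lie in the interval. Mix a kernel feasible at $\eta'$ with $K^0$, giving $K^0$ the weight $\min\{1,2\Gamma(\eta'-\eta)/\gamma_0\}$. By (S.2) and $|\tau^\circ|\le1$, the result is feasible at $\eta$. Thus $I(\pi,\cdot)$ is Lipschitz on the interval, uniformly in $\pi$, and so is $I^*(c,\cdot)$.

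Finally, if $\eta<\eta(\pi)$, then
$$\max_\pm\mathbf ES_\pm(\rho,F_H)\ge(\eta(\pi)-\eta)|\tau^\circ|b_*/\Gamma.$$
By (S.1) and Jensen's inequality, $I(\pi,\eta)\ge C'(\eta(\pi)-\eta)^2$, where $C'>0$ does not depend on $\pi$. This gives both positivity claims. ∎

For numbers $a_0,a_+,a_-\ge0$, define
$$\ell(F)=\inf_{K:\,\mathrm{KL}(K)<\infty}\{a_0\mathrm{KL}(K)+a_+S_+(K,F)+a_-S_-(K,F)\}.$$
This function is bounded and Lipschitz. The next lemma adapts the argument of Marton (1986). It holds for arbitrary values of $t_\pm$.

**Lemma S2.** *Let $(b_w,v_w)\sim F_w$, $w\le k$, be independent, with each $b_w$ nonrandom. For a closed set $B\subset\mathsf R^k$ with $\rho^k(B)>0$, put*
$$\Phi_\pm=\max_{r\in B}\ \pm\sum_wr_w\cdot(v_w-t_\pm b_w).$$
*Then*
$$a_0\log\frac1{\rho^k(B)}+a_+\mathbf E\Phi_++a_-\mathbf E\Phi_-\ge\sum_w\ell(F_w).\tag{S.3}$$
*Moreover, for $\epsilon>0$,*
$$P\{\Phi_\pm\le\mathbf E\Phi_\pm-k\epsilon\}\le\exp\{-k\epsilon^2/(8\Gamma^2)\}.\tag{S.4}$$

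**Proof:** Let $r\sim\rho^k(\cdot\mid B)$, and let $K_w$ be the conditional law of $r_w$ given $r_1,\dots,r_{w-1}$. By the chain rule,
$$\sum_w\mathbf E\,\mathrm{KL}(K_w)=\log(1/\rho^k(B)).$$

Fix a sign. Generate the pairs $(r_w,v_w)$ successively, each from a coupling that attains $T_\pm(K_w,F_w)$. For a continuous cost on compact metric spaces, an optimal coupling can be chosen measurably in its marginals (Villani, 2009, Corollary 5.22).

The resulting $r$ has law $\rho^k(\cdot\mid B)$. Given the past, $v_w$ always has the law prescribed by $F_w$, so the $v_w$ are independent with the correct laws. Since $r\in B$ almost surely,
$$\mathbf E\Phi_\pm\ge\sum_w\mathbf ES_\pm(K_w,F_w).$$
The laws of the $K_w$ are the same for both signs. Weighting and adding these relations gives (S.3).

Changing one $v_w$ changes $\Phi_\pm$ by at most $4\Gamma$. Thus (S.4) is the bounded differences inequality. ∎

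**Proof of Theorem 3.1:** Under any design, the cells are conditionally independent given the data. The conditional law of a cell is its posterior given its own weight and draws. This follows by induction on the draws: the choice of a stratum depends only on information already observed and on independent randomization, and the next observation depends only on the chosen cell. Write $F_w$ for the final posterior law of $(b_w,v_w)$.

We prove (i) in three steps.

*Step 1. Separate the attainable values.* Let $\mathcal X\subset\mathbf R^4$ consist of all finite vectors
$$\big(\mathbf E\,\mathrm{KL}(K_H)-\iota,\ \ \mathbf ES_+(K_H,F_H),\ \ \mathbf ES_-(K_H,F_H),\ \ \mathbf EN-c\big)$$
generated by pairs $(\pi,K)$. This set is convex. We claim that, for some $\delta>0$, none of its points has all coordinates below $\delta$.

By Lemma S1, choose $\eta'>\eta$ with $I^*(c,\eta')>\iota$. Suppose that a pair has all four coordinates below $\delta$. Modify it by stopping immediately, and using $K=\rho$, on the following set of values of $(b,\xi)$.

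- If $c>0$, divide the range of $\xi$ into $s=\lfloor(c+\delta)/\delta\rfloor$ equal intervals, and take the one that contributes most to $\mathbf EN$. The new mean is at most $(c+\delta)(1-1/s)\le c$.
- If $c=0$, take the set on which the rule makes any draw. Its probability is below $\delta$.

In either case, the probability of this set tends to zero with $\delta$, and posteriors outside it are unchanged. The entropy does not increase, and $\mathbf ES_\pm$ changes by $o(1)$. For small $\delta$, (S.2) makes the modified pair feasible at $\eta'$. Then $I^*(c,\eta')\le\iota+\delta$, which is false for small $\delta$. This proves the claim.

Separate $\mathcal X$ from the open orthant of vectors with all coordinates below $\delta$. We obtain $a=(a_0,a_+,a_-,a_N)\ge0$, with coordinates summing to one, such that $a\cdot y\ge\delta$ for all $y\in\mathcal X$.

Near-minimizers in the definition of $\ell(F)$ can be chosen measurably, with finitely many values, by using a finite net of laws $F$ and (P1). Hence every rule with $\mathbf EN<\infty$ satisfies
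$$\mathbf E[\ell(F_H)+a_NN]\ge a_0\iota+a_Nc+\delta.\tag{S.5}$$

*Step 2. Pass from cell rules to arbitrary designs.* Let $h$ consist of a weight $b$ and at most $n$ draws from one cell, and let $F_h$ be its posterior. Set $\Psi(h)=\ell(F_h)$ when $h$ contains $n$ draws. Otherwise, define recursively
$$\Psi(h)=\min\Big\{\ell(F_h),\ \ a_N+\min_{d\in\{0,1\}}\mathbf E[\Psi(h^d)\mid h]\Big\},$$
where $h^d$ is $h$ extended by a draw from stratum $d$.

Then $\inf\ell\le\Psi(h)\le\ell(F_h)$. The rule that follows the minimizing action has $\mathbf E[\ell(F_H)+a_NN]=\mathbf E\Psi(b)$. By (S.5),
$$\mathbf E\Psi(b)\ge a_0\iota+a_Nc+\delta.$$

Now run the given design. Let $h_w(t)$ be the history of cell $w$ after $t$ steps, and let $n(t)\le t$ be the number of draws made so far. Define
$$X_t=\sum_w\Psi(h_w(t))+a_Nn(t),\qquad0\le t\le n.$$
The recursion and the posterior factorization make $X_t$ a submartingale. Its increments are bounded by $2\sup|\ell|+1$.

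Apply Hoeffding's inequality to $X_0$ and Azuma's inequality to $X_n-X_0$. Since $n=O(k)$, with probability approaching one,
$$X_n\ge k(a_0\iota+a_Nc+3\delta/4).$$
Using $\Psi(h)\le\ell(F_h)$ and $n=ck+o(k)$, we conclude that, with probability approaching one,
$$\sum_w\ell(F_w)\ge k(a_0\iota+\delta/2).\tag{S.6}$$

*Step 3. Find a wrongly certified population.* Condition on data for which (S.6) holds and $\rho^k(\mathcal A)\ge e^{-k\iota}$. Lemma S2 with $B=\mathcal A$ gives
$$a_+\mathbf E\Phi_++a_-\mathbf E\Phi_-\ge k\delta/2.$$
Since $a_++a_-\le1$, one of these conditional expectations is at least $k\delta/2$. By (S.4), the corresponding $\Phi_\pm$ exceeds $k\delta/4$, except with conditional probability at most $\exp\{-k\delta^2/(128\Gamma^2)\}$.

Because $\sum_wr_w\cdot b_w\le2\Gamma k$, some $r\in\mathcal A$ then satisfies
$$|\tau(r)-\tau^\circ|>\eta|\tau^\circ|+\delta/(8\Gamma).$$
Such an $r$ lies outside $A(\eta)$ whenever $|\tau(\mathbf 1)-\tau^\circ|\le\delta/\{8\Gamma(1+\eta)\}$. This last event has probability approaching one, which proves (i).

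For (ii), hold $\pi$ fixed and drop the fourth coordinate of $\mathcal X$. Step 1 applies without modifying the rule, and gives $\mathbf E\ell(F_H)\ge a_0\iota+\delta$. The further draws change only $o(k)$ bounded terms, so the law of large numbers gives (S.6). Step 3 is unchanged. Part (iii) is in Lemma S1. ∎

## S3. Efficient Inference and Proofs

A ***plan*** $\sigma=(\pi,j,K)$ consists of a rule, an integer, and a kernel that is constant on each class of $\mathcal P_j$ and has finite entropy there. Let $F_H^j$ be the law of $(b,v)$ given the class of $H$. Define
$$\kappa(\sigma)=\mathbf E\,\mathrm{KL}(K_H),\qquad s(\sigma)=\max_\pm\mathbf ES_\pm(K_H,F^j_H).$$
For fixed $(j,K)$, both are continuous functions of the joint law of the class and $(b,v)$. This includes their dependence through $\tau^\circ$. Continuity holds at classes of probability zero because the summands are bounded and weighted by the class probabilities.

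**Lemma S3.** *Fix a plan $\sigma=(\pi,j,K)$ and $\eta,\gamma>0$. Apply $\pi$ independently in all cells except a fixed set of at most $\sqrt k$ cells. In Step 1, keep the exceptional cells apart, and classify the others by $\mathcal P_{j'}$ for any $j'\ge j$.*

*There are $k_0$ and $m_0$, not depending on $G$ or $j'$, such that the following holds for $k\ge k_0$ and $m\ge m_0$. If $s(\sigma)\le-\gamma$, then with probability at least $1-\gamma$,*
$$\rho^k(\hat{\mathcal A}(\eta))\ge\exp\{-k(\kappa(\sigma)+\gamma)\},$$
*and, when $K\equiv\rho$, also $\rho^k(\hat{\mathcal A}(\eta))\ge1-\gamma$.*

**Proof:** Given all cells and data, draw independent multipliers $r_w\sim K_{H_w}$, using $\rho$ in the exceptional cells. Call their conditional law $Q$. Every $o_P(1)$ below is uniform in $G$ and $j'$ as $k,m\to\infty$.

Outside the exceptional cells, the vectors consisting of the $\mathcal P_j$ class, $(b_w,v_w)$ and $r_w$ are i.i.d. on a compact space. Given the class, $r_w$ is independent of $(b_w,v_w)$.

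In Step 3 of the procedure, replace $\hat F_l$ by $F_l$. After division by $k$, this costs at most $\Gamma Z=o_P(1)$. Next, merge the classes into those of $\mathcal P_j$ by (P2), and apply (P3). The exceptional cells contribute $o(1)$. We obtain
$$\begin{aligned}
\frac1k\sum_lk_lT_\pm(R_l,\hat F_l)&\le\mathbf ET_\pm(K_H,F^j_H)+o_P(1),\\
\frac1k\sum_wr_w\cdot b_w&=\mathbf E[\bar r(K_H)\cdot\bar b(F_H^j)]+o_P(1).
\end{aligned}\tag{S.7}$$

If $s(\sigma)\le-\gamma$, then (S.7) and $\varepsilon_m\to0$ give
$$U(r)\le t_+-\frac\gamma{2\Gamma}+o_P(1),\qquad L(r)\ge t_-+\frac\gamma{2\Gamma}-o_P(1).$$
At the benchmark, every $R_l$ is a point mass. Hence both $L(\mathbf 1)$ and $U(\mathbf 1)$ equal $\tau^\circ+o_P(1)$. It follows that $P\{r\in\hat{\mathcal A}\}\to1$, and so $Q(\hat{\mathcal A})\to_P1$. When $K\equiv\rho$, this is the last assertion.

In general, data processing for the event $\hat{\mathcal A}$ gives
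$$Q(\hat{\mathcal A})\log\frac1{\rho^k(\hat{\mathcal A})}\le\int\log\frac{dQ}{d\rho^k}\,dQ+\log2.$$
The integral is the sum of $\mathrm{KL}(K_{H_w})$ over the nonexceptional cells. Its terms are i.i.d. and bounded, so it equals $k\{\kappa(\sigma)+o_P(1)\}$. The first assertion follows. ∎

**Lemma S4.** *(i) If $\iota>I(\pi,\eta)$, some plan with rule $\pi$ has $\kappa<\iota$ and $s<0$. If $\eta>\eta(\pi)$, one can take $K\equiv\rho$.*

*(ii) There is a countable list of plans, not depending on $G$, each making a bounded number of draws, with the following property. For every $G$ satisfying Assumption 3.1(i) and every $\iota>I^*(c,\eta)$, some listed plan has $\kappa<\iota$ and $s<0$, and either has $\mathbf EN<c$ or never draws. If $\eta>\eta^*(c)$, one can take $K\equiv\rho$.*

**Proof:** (i) By Lemma S1, there are $\eta'<\eta$ and a kernel feasible at $\eta'$ with expected entropy below $\iota$. By (S.2), both constraints are strict at $\eta$.

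Let $K^j_H$ be the conditional mean of $K_H$ given the $\mathcal P_j$ class, with the value $\rho$ on null classes. By convexity, its expected entropy is no larger. Martingale convergence, applied to a countable dense set of continuous functions, gives $K_H^j\to K_H$ and $F_H^j\to F_H$ weakly, almost surely. By (P1) and bounded convergence, $s<0$ for large $j$. If $\eta>\eta(\pi)$, start from $K\equiv\rho$.

(ii) Choose a countable family of laws $K$, including $\rho$, for which the pairs $(K,\mathrm{KL}(K))$ are dense among all such pairs with finite entropy. This is possible because these pairs form a subset of a separable metric space. Call a rule *simple* if it has a bounded horizon and each decision depends on the inputs only through a finite dyadic grid. List all plans with a simple rule and with kernel values in the chosen family.

Given $G$, start from a plan in (i) with $\mathbf EN\le c$. Its strict inequalities survive any change in the rule that alters the record with sufficiently small probability.

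If $\mathbf EN=0$, use the rule that never draws. Otherwise, stop immediately on a short interval of seeds that makes a positive contribution to $\mathbf EN$. This gives $\mathbf EN<c$. Then truncate at a large horizon $M$.

The truncated rule consists of finitely many Borel maps from Euclidean spaces to three actions. Approximate each map in probability by one that is constant on the sets of a finite dyadic grid. Here probability refers to the joint law of $b$, $\xi$ and $M$ potential draws from each stratum. The record changes with arbitrarily small probability. Since both rules make at most $M$ draws, the change in $\mathbf EN$ is also arbitrarily small.

Finally, approximate the finitely many kernel values from the chosen family, leaving the value $\rho$ unchanged. ∎

**Proof of Theorem 3.2:** Lemmas S3 and S4(i) give
$$-k^{-1}\log\rho^k(\hat{\mathcal A})\le I(\pi,\eta)+o_P(1),$$
as well as the claim for $\eta>\eta(\pi)$. The audit visits $o(k)$ cells. Also, $P\{\hat{\mathcal A}\subset A(\eta)\}\ge1-\alpha_m\to1$. Theorem 3.1(ii) therefore gives the reverse inequality. ∎

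**Proof of Corollary 3.1:** Put $t^*=\mathbf ET_+(\rho,F_H)/(\bar r(\rho)\cdot\mathbf Eb)$. Apply (S.7) with $K\equiv\rho$ and a fixed partition, and then let that partition refine, as in Lemma S4(i). This gives $\rho^k\{U>t^*+\gamma/2\}\to_P0$.

Let $B=\{r:U'(r)\le t^*-\gamma/2\}$. It suffices to show that coverage and $\rho^k(B)\ge\gamma/2$ occur together with probability tending to zero.

Use Lemma S2, conditionally on the data, with $t_+=t^*-\gamma/2$, $a_+=1$ and $a_-=0$. Then $\mathbf ES_+(\rho,F_H)>0$. By (S.1),
$$\ell(F)\ge S_+(\rho,F)-C^2/(4a_0).$$
Thus $\mathbf E\ell(F_H)>0$ for a large fixed $a_0$. The law of large numbers, (S.3) and (S.4) now imply that $\Phi_+>0$ on the event $\rho^k(B)\ge\gamma/2$, except with vanishing probability. In that case, some $r\in B$ has $\tau(r)>t_+\ge U'(r)$. The argument for lower limits is symmetric. ∎

**Proof of Theorem 3.3:** We define a procedure for each integer $\nu\ge1$, using the first $\nu$ plans in Lemma S4(ii). We then let $\nu$ grow slowly.

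*Step 1. The pilot.* For each of these plans, run its rule in $M$ new cells. In each such cell, take $M$ further draws per stratum to estimate $v$. Estimate $\kappa$, $s$ and $\mathbf EN$ by plugging in the empirical law of the class, $b$, $\hat v$ and $N$. By Assumption 2.1 and (P3), we can choose $M=M_\nu$ such that, for every $G$, all these estimates are within $1/\nu$ of their targets with probability at least $1-1/\nu$.

Call a plan *admissible* if its estimated $s$ is at most $-2/\nu$, and either its estimated $\mathbf EN$ is at most $c-2/\nu$ or it never draws. Select an admissible plan with $K\equiv\rho$ if there is one. Otherwise, select an admissible plan with the smallest estimated $\kappa$. If none is admissible, use the rule that never draws.

*Step 2. The main sample and the audit.* Apply the selected rule in all remaining cells. Classify them by the finest partition among the first $\nu$ plans, and put the pilot cells in a separate class. Choose $m=m_\nu\ge\nu$ large enough for Lemma S3 to apply to all these plans with $\gamma=1/\nu$.

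The pilot and the audit together use at most $B_\nu$ draws, where $B_\nu$ does not depend on $k$. Halt the main sample if it reaches $n-B_\nu$ draws, and classify any incomplete records as they stand.

*Step 3. The choice of $\nu$.* Choose a strictly increasing sequence $k_\nu$, not depending on $G$, such that the following hold for $k\ge k_\nu$:

- $n\ge B_\nu$ and $\sqrt k\ge\nu M_\nu$;
- $k$ exceeds the thresholds in Lemma S3 for the first $\nu$ plans;
- any of these plans with $\mathbf EN\le c-1/\nu$ is interrupted with probability at most $1/\nu$.

The first requirement can be met because $n\to\infty$. The last follows from Hoeffding's inequality and $n/k\to c$.

For each $k\ge k_1$, use the largest $\nu$ with $k_\nu\le k$. For $k<k_1$, make no draws and report $\{\mathbf 1\}$. The budget is always respected, and Theorem 2.1 gives finite-sample validity.

*Step 4. Performance.* Fix $G$ and $\iota>I^*(c,\eta)$. For large $\nu$, the plan supplied by Lemma S4(ii) is among the first $\nu$, and it is admissible whenever the pilot estimates are accurate. The selected plan then has $\kappa\le\iota+2/\nu$ and $s\le-1/\nu$. It either has $\mathbf EN\le c-1/\nu$ or never draws.

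The remaining cells are independent of the pilot, so Lemma S3 applies conditionally on it. With probability at least $1-3/\nu$,
$$\rho^k(\hat{\mathcal A})\ge\exp\{-k(\iota+3/\nu)\}.$$
Since $\nu\to\infty$ and $\alpha_m\to0$, this and Theorem 3.1(i) give the stated limit.

If $\eta>\eta^*(c)$, the selected plan has $K\equiv\rho$ with probability approaching one. Lemma S3 then gives $\rho^k(\hat{\mathcal A})\to_P1$. ∎

## S4. Further Results: The Binary Model

Part (i) of Corollary 3.2 reduces to minimizing a posterior variance. The resulting stopping problem is analogous to that of Wald and Wolfowitz (1948). Its continuous-time version is treated by Ekström, Karatzas and Vaicenavicius (2022). We give a direct proof.

**Proof of Corollary 3.2:** Write the success probability as $(1+\chi\Delta)/2$, where $\chi=\pm1$. Let $\Sigma$ be the number of treated successes minus failures at stopping. Control draws carry no information about $\chi$. Bayes' rule gives
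$$\mu=\mathbf E[\chi\mid H]=\tanh(\lambda\Sigma).$$

The coupling that attains $T_+$ assigns the high effect to the largest fraction $(1+\mu)/2$ of multipliers. The coupling that attains $T_-$ assigns it to the smallest such fraction. Integrating the uniform quantile function gives
$$T_\pm(\rho,F_H)=\pm\frac{1+\Delta\mu}2+\frac{\omega\Delta}4(1-\mu^2).$$
Since $\mathbf E\mu=0$ and $\tau^\circ=1/2$, (3.2) becomes
$$\eta(\pi)=\frac{\omega\Delta}2\,\mathbf E[1-\mu^2].\tag{S.8}$$

(i) Let $N_1\le N$ count the treated draws. If $\mathbf EN<\infty$, Wald's identity gives $\Delta\mathbf EN_1=\mathbf E[\chi\Sigma]=\mathbf E[\mu\Sigma]$. Hence
$$\Delta\lambda\,\mathbf EN_1=\mathbf E\psi(\mu^2),\qquad\psi(y)=\sqrt y\operatorname{artanh}\sqrt y=\sum_{i\ge1}\frac{y^i}{2i-1}.$$
The function $\psi$ is increasing and convex. If $\mathbf EN\le c_z$, Jensen's inequality yields
$$\psi(\mathbf E\mu^2)\le\Delta\lambda c_z=\psi(\tanh^2(z\lambda)).$$
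Stopping at $|\Sigma|=z$ has finite mean duration, and the identity above shows that this mean is $c_z$. This rule attains equality, so (S.8) gives the formula. The asymptotic statement follows from $c_z\sim z/\Delta$ and the monotonicity of $\eta^*$.

(ii) A sequence of $m$ treated outcomes has probability $2^{-m}(1-\Delta^2)^{m/2}\cosh(\lambda\Sigma)$. Therefore
$$\mathbf E[1-\mu^2\mid N=m]=(1-\Delta^2)^{m/2}f_m,\qquad f_m=\mathbf E\frac1{\cosh(\lambda\Sigma_m^0)},$$
where $\Sigma^0_m$ is a fair random walk. The event $|\Sigma_m^0|\le1$ shows that $C(m+1)^{-1/2}\le f_m\le1$ for some $C>0$. Averaging over the Poisson count gives
$$\mathbf E[1-\mu^2]=\exp\{-c(1-\sqrt{1-\Delta^2})\}\,\mathbf Ef_{N'},$$
where $N'$ is Poisson with mean $c\sqrt{1-\Delta^2}$. By Jensen's inequality, $C(c+1)^{-1/2}\le\mathbf Ef_{N'}\le1$. The claim follows from (S.8).

(iii) Let $\epsilon_w$ be the error of the mean in cell $w$, and take $r_{1,w}=1+\omega\operatorname{sign}(\epsilon_w)$. The law of large numbers gives
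$$\bar\tau(r)-\tau(r)\ge\frac\omega{1+\omega}\mathbf E|\epsilon_w|-o_P(1).$$
We have $\mathbf E\epsilon_w^2=(1-\Delta^2)/(4m)$ and $\mathbf E\epsilon_w^4\le m^{-2}$. Hölder's inequality gives $\mathbf E|\epsilon_w|\ge(\mathbf E\epsilon_w^2)^{3/2}/(\mathbf E\epsilon_w^4)^{1/2}$, which is at least a positive constant times $m^{-1/2}$. ∎
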